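# UNIVERSALITY OF FENCHEL DUAL PROGRAMS IN FINITE DIMENSIONAL ORDERED VECTOR SPACES THAT ARE NOT LATTICES

Claude

*Autonomous unpublished manuscript*

**Summary.**

Let $\mathbb R^m$ be ordered by a closed pointed convex cone $C$ with interior points. Zowe [14] dualized the convex problem $\inf(f(x)-g(x))$ by means of conjugates defined as order suprema and infima. He proved two duality theorems, each with an extra hypothesis on a scalarized problem, and remarked that the domain of a conjugate need not be convex. We show how little is left of Fenchel's theory without the extra hypotheses.

- If the order is not a lattice order, the feasible sets of dual programs are, up to affine embedding, exactly the sets on which two upper semicontinuous concave functions are finite and equal. Every closed set occurs (Theorem 1).
- If $C$ is indecomposable and $m\ge2$, the primal values and the dual program can be prescribed independently. The dual may be, up to homeomorphism, any continuous vector program on any $G_\delta$ set. The primal values may form any closed convex upper set that is bounded below and lies uniformly above the dual values. The data are Lipschitz on all of $\mathbb R^n$ and satisfy Fenchel's regularity conditions (Theorem 2).
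- For a fixed rational polyhedral cone and linear functions on polyhedra, dual feasibility is decidable in polynomial time if the order is a lattice order, and is NP-complete otherwise (Theorem 3).

Some failure outside lattices is well known. Zowe refers to a counterexample to his first theorem without its uniqueness hypothesis. The Hahn–Banach extension property forces the least upper bound property (Bonnice and Silverman [2], To [12], Ioffe [5]), and Elster and Nehse [4] obtained similar equivalences for other theorems of convex optimization. These results do not say which dual programs can occur, and I know of no earlier answer to that question. The set-valued conjugates of later work (see [3]) are not considered here.

## 1. Conjugate functions and contact sets.

We write $x\le y$ for $y-x\in C$, and $v>^*0$ if $v$ is interior to the dual cone $C^*$. We fix $e\in C^\circ$ and put
$$\|z\|=\min\{r\ge0\mid -re\le z\le re\}.$$
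The Euclidean norm is $|\cdot|$, the relative interior of $K$ is $K^i$, and $[x,y]$ is always a line segment.

By Yudin's theorem (cf. [14]), the order is a lattice order if and only if $C$ is generated by a basis. The cone is *indecomposable* if there is no splitting $\mathbb R^m=E\oplus E'$ into nonzero subspaces with $C=(C\cap E)+(C\cap E')$. Examples are the Lorentz cones with $m\ge3$, the cones of positive semidefinite matrices, and the cone over a square. With respect to a splitting, infima are formed componentwise.

Let $f$ and $-g$ be $\mathbb R^m$-valued and convex with respect to $\le$, with nonempty convex domains $K(f),K(g)\subseteq\mathbb R^n$. Their conjugates are
$$f^c(Y)=\sup\{Y^\top x-f(x)\mid x\in K(f)\},\qquad g^c(Y)=\inf\{Y^\top x-g(x)\mid x\in K(g)\}.$$
The domains $K(f^c)$ and $K(g^c)$ consist of the $n\times m$-matrices $Y$ for which these bounds exist. The two programs are

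- P1: find $\inf S$, where $S=\{f(x)-g(x)\mid x\in K(f)\cap K(g)\}$;
- P2: find $\sup d(D)$, where $D=K(f^c)\cap K(g^c)$ and $d=g^c-f^c$.

The scalar functions $f_v=v^\top f$ and $g_v=v^\top g$ have the usual conjugates $f_v^c$ and $g_v^c$.

(1.1) THEOREM (Zowe [14]). (a) *$d(Y)\le w$ for all $Y\in D$ and $w\in S$.*

(b) *Let $K(f)^i\cap K(g)^i\ne\emptyset$, and let $\mu=\inf S$ exist and lie in $\bar S$. If for some $v>^*0$ exactly one $y$ satisfies $g_v^c(y)-f_v^c(y)=v^\top\mu$, then $\max d(D)=\mu$.*

(c) *Let $\mu=\sup d(D)$ exist and lie in the closure of $d(D)$. For some $v>^*0$ let $f_v,g_v$ be closed and $K(f_v^c)^i\cap K(g_v^c)^i\neq\emptyset$. If $g_v^c-f_v^c\le v^\top\mu$ on the common domain, then $\min S=\mu$.*

Part (c) is stated with relative interiors, as in the scalar theorem on which it rests.

For nonempty sets write $A\sim A'$ if they have the same lower bounds. Since $C$ is closed,
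$$A\sim\overline{\operatorname{conv}}\,A\sim A+C.$$
The relation $\sim$ is preserved by unions, by nonnegative multiples and by Minkowski sums. For the last claim, note that $z$ is a lower bound of $A+B$ if and only if $z-y$ is a lower bound of $A$ for each $y\in B$. A set containing a line has no lower bound.

If the order is not a lattice order, some pair $a,b$ has no infimum, and after a translation $a,b\in C^\circ$. We then fix such a pair and put $u=a-b$. Every nondegenerate segment parallel to $u$ is a translate of a positive multiple of $[a,b]$. Hence

(1.2) *a segment parallel to $u$ has an infimum if and only if it is a single point.*

A *closed concave function* will mean an upper semicontinuous concave function $\kappa:\mathbb R^q\to[-\infty,\infty)$. It is the infimum of its affine majorants [10, Theorem 12.1]. We call $Z\subseteq\mathbb R^q$ a *contact set* if
$$Z=\{t\mid \kappa_1(t)=\kappa_2(t)>-\infty\}$$
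for two closed concave functions $\kappa_1,\kappa_2$.

(1.3) LEMMA. (a) *Every closed set is a contact set.*

(b) *Let $Z$ be a $G_\delta$ subset of the unit sphere $\Sigma$. There is a closed concave $\kappa$ with $0\le\kappa\le2$ on the closed unit ball $B$, whose zero set is $Z$.*

(c) *Every contact set is the intersection of an $F_\sigma$ set and a $G_\delta$ set. Every such intersection in $\mathbb R^p$ is homeomorphic to a contact set.*

PROOF. (a) For $Z\neq\emptyset$ take
$$\kappa_1(t)=-|t|^2,\qquad \kappa_2(t)=\inf_{z\in Z}(|z|^2-2z^\top t).$$
Then $\kappa_2-\kappa_1$ is the squared distance from $Z$. This is Asplund's device [1], familiar in d.c. programming [13]. For $Z=\emptyset$ take two different constants.

(b) Let $\alpha:\Sigma\to[-\infty,\infty)$ be upper semicontinuous, and let $\hat\alpha$ be the infimum of its affine majorants. This is a closed concave function, equal to $-\infty$ outside $B$. If $t\in\Sigma$ and $r>\alpha(t)$, then $s\mapsto r+R(1-t^\top s)$ majorizes $\alpha$ for large $R$. Thus $\hat\alpha=\alpha$ on $\Sigma$.

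Write $\Sigma\setminus Z$ as an increasing union of compact sets $E_k$, with $E_0=\emptyset$. Put $\beta=1/k$ on $E_k\setminus E_{k-1}$ and $\beta=0$ on $Z$. Then $\beta$ is upper semicontinuous, and $\kappa(t)=\hat\beta(t)+1-|t|^2$ has the required properties.

(c) The set $\{\kappa_1>-\infty\}$ is $F_\sigma$. So is $\{\kappa_1\ne\kappa_2\}$, being the union of the sets $\{\kappa_i<r\le\kappa_j\}$ with $r$ rational. This proves the first assertion.

For the second, stereographic projection reduces us to a set $Z_1\cap Z_2\subseteq\Sigma$, where $Z_2$ is $G_\delta$ and $Z_1$ is an increasing union of compact sets $F_k$, with $F_0=\emptyset$. Put $\alpha=-k$ on $F_k\setminus F_{k-1}$ and $\alpha=-\infty$ off $Z_1$. Take $\kappa$ from (b) for $Z_2$. The contact set of $\hat\alpha$ and $\hat\alpha+\kappa$ is $Z_1\cap Z_2$.

**PROPOSITION 1.** *For every $C$, $f$ and $g$, the sets $K(f^c)$, $K(g^c)$ and $D$ are contact sets. If $d$ is continuous on $D$, then $D$ is a $G_\delta$ set.*

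PROOF. The function $g^c$ is the pointwise infimum, where it exists, of the affine maps $Y\mapsto Y^\top x-g(x)$. Subtract one fixed member from all maps of this family. This does not affect the existence of the infimum. Let $H_Y$ be the set of lower bounds of the new family at $Y$. Then $H_Y\subseteq-C$, and $\{(Y,z)\mid z\in H_Y\}$ is closed and convex.

For $v>^*0$ the sets $\{z\in-C\mid v^\top z\ge r\}$ are compact. Therefore
$$\rho_v(Y)=\sup\{v^\top z\mid z\in H_Y\}$$
is a nonpositive closed concave function, and the supremum is attained if $H_Y\ne\emptyset$.

Let $v_1,v_2,\dots$ be dense in $\{v\mid v>^*0,\ |v|\le1\}$, and put
$$v_0=\sum_{j\ge1}2^{-j}v_j,\qquad \kappa_1=\sum_{j\ge1}2^{-j}\rho_{v_j},\qquad\kappa_2=\rho_{v_0}.$$
The function $\kappa_1$ is closed concave, as a decreasing limit of such functions. If $H_Y=\emptyset$, both functions equal $-\infty$ at $Y$. Otherwise let $z$ maximize $v_0^\top z$ on $H_Y$. Then
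$$\kappa_1(Y)-\kappa_2(Y)=\sum_{j\ge1}2^{-j}\bigl(\rho_{v_j}(Y)-v_j^\top z\bigr)\ge0 .$$
Equality holds if and only if $z$ maximizes every $v_j$ on $H_Y$. By density this means that $z$ is the greatest element of $H_Y$. A greatest element, if there is one, is the only maximizer of $v_0$. So $K(g^c)$ is the contact set of $\kappa_1\ge\kappa_2$.

The same argument for $-f^c$ gives a pair $\kappa_1'\ge\kappa_2'$ with contact set $K(f^c)$. Hence $D$ is the contact set of $\kappa_1+\kappa_1'$ and $\kappa_2+\kappa_2'$.

On $D$, the function $\kappa_2+\kappa_2'$ differs from $v_0^\top d$ by an affine function. If $d$ is continuous, each point of $D$ therefore has an open neighbourhood $U$ such that, for some real $r$,
$$D\cap U=U\cap\{\kappa_1+\kappa_1'=\kappa_2+\kappa_2'\}\cap\{\kappa_2+\kappa_2'\ge r\}.$$
Thus $U\setminus D$ is $F_\sigma$. Countably many such $U$ cover $D$, so $D$ is $G_\delta$.

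## 2. A pair of dual programs on a space of affine maps.

In this section $C$ is indecomposable. Let $\mathcal A$ be the space of affine maps
$$\ell(t)=x_0+\sum_{i=1}^q t_ix_i$$
from $\mathbb R^q$ to $\mathbb R^m$, with norm $\|\ell\|=\max_i\|x_i\|$. We identify $\mathbb R^m$ with the constant maps. For $\mathcal F\subseteq\mathcal A$ we write $\mathcal F(t)=\{\ell(t)\mid\ell\in\mathcal F\}$. With $\nu(t)=1+\sum|t_i|$ we have

(2.1) *$\|\ell(t)\|\le\nu(t)\|\ell\|$, and for given $t$ and $r\ge0$ some $\ell$ of norm $r$ satisfies $\ell(t)=-\nu(t)re$.*

The next lemma will force every feasible matrix to be a point evaluation. Its first step is due to Loewy and Schneider [8].

(2.2) LEMMA. *There is a concave function $\gamma:\mathbb R^q\to\mathbb R$ such that the set*
$$\mathcal R=\{\ell\in\mathcal A\mid\ell(t)\ge\gamma(t)e\text{ for all }t\}$$
*has the following property. If a linear map $\Lambda:\mathcal A\to\mathbb R^m$ fixes the constants and is bounded below on $\mathcal R$, then there is a $t$ with $\Lambda\ell=\ell(t)$ for all $\ell$.*

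PROOF. Suppose first that a linear map $T$ of $\mathbb R^m$ satisfies $-kc\le Tc\le kc$ for all $c\in C$. If $c$ spans an extreme ray, then $0\le kc+Tc\le2kc$ shows that $c$ is an eigenvector. The extreme rays generate $C$. So $\mathbb R^m$ is the direct sum of the eigenspaces of $T$, and $C$ is the sum of its intersections with them. By indecomposability, $T\in\mathbb RI$.

For $k=1,2,\dots$ consider the compact set
$$\mathcal T_k=\{T\mid \|T\|\le k,\ \operatorname{dist}(T,\mathbb RI)\ge1/k\}.$$
By the first step and compactness, there is $\varepsilon_k>0$ such that no $T\in\mathcal T_k$ satisfies
$$kc\pm Tc\ge-\varepsilon_ke\quad\text{for both signs and all }0\le c\le e.\tag{2.3}$$
Define $\gamma$ by the locally finite sum
$$\gamma(t)=-\sum_{k\ge1}\frac k{\varepsilon_k}\max\bigl(0,\ \max_i|t_i|-k\bigr).$$
For $0\le c\le e$, the maps $t\mapsto(k/\varepsilon_k)(k\pm t_i)c$ belong to $\mathcal R$.

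Now write $\Lambda\ell=x_0+\sum T_ix_i$, and let $-Re$ be a lower bound of $\Lambda\mathcal R$. Applying $\Lambda$ to the maps just listed, we see that $T_i$ satisfies (2.3) for all $k\ge R$. A non-scalar map lies in $\mathcal T_k$ for all large $k$. Hence each $T_i$ is scalar, which proves the lemma.

For a nonempty compact convex $Q\subseteq\mathbb R^q$ put
$$\mathcal P_Q=\{\ell\in\mathcal A\mid\ell\ge0\text{ on }Q\}.$$
Since $\gamma$ is bounded on $Q$, this cone contains a translate of $\mathcal R$. For $t\in Q$ we have $\inf\mathcal P_Q(t)=0$. For $t\notin Q$, separation shows that $\mathcal P_Q(t)$ contains the ray through $-e$, so it has no lower bound.

Let $\mathcal F,\mathcal G\subseteq\mathcal A$ be nonempty, closed and convex. Let $\theta(r)=r^2/4$, or $\theta(r)=Mr$ with $M>0$. On $\mathcal A\times\mathbb R^m=\mathbb R^n$, where $n=m(q+2)$, define
$$f(\ell,w)=w+\theta\bigl(\operatorname{dist}(w-\ell,\mathcal F)\bigr)e,\qquad g(\ell,w)=-\theta\bigl(\operatorname{dist}(\ell,\mathcal G)\bigr)e.\tag{2.4}$$
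Then $f$ and $-g$ are convex with respect to $\le$.

Let $Y_t$ be the matrix with $Y_t^\top(\ell,w)=\ell(t)$. The map $t\mapsto Y_t$ is affine and injective. Put
$$\omega(t)=\sup_{r\ge0}\bigl(\nu(t)r-\theta(r)\bigr).$$
For the first choice of $\theta$ we have $\omega=\nu^2$. For the second, $\omega(t)=0$ if $\nu(t)\le M$, and $\omega(t)=\infty$ otherwise.

**PROPOSITION 2.** *Let $\mathcal G$ contain a translate of $\mathcal R$. Then every $Y\in D$ is of the form $Y_t$. Moreover,*

- *$Y_t\in K(f^c)$ if and only if $\omega(t)<\infty$ and $\inf\mathcal F(t)$ exists;*
- *$Y_t\in K(g^c)$ if and only if $\omega(t)<\infty$ and $\inf\mathcal G(t)$ exists.*

*For $Y_t\in D$,*
$$d(Y_t)=\inf\mathcal F(t)+\inf\mathcal G(t)-2\omega(t)e .$$

PROOF. Let $Y\in D$ and write $Y^\top(\ell,w)=\Lambda\ell+Tw$. The function $Y^\top x-g(x)$ is bounded below, and $g$ does not depend on $w$. Hence $T=0$, and $\Lambda$ is bounded below on $\mathcal G$, and so on $\mathcal R$. With $\ell'=w-\ell$ we have
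$$f(x)-Y^\top x=(w-\Lambda w)+\Lambda\ell'+\theta\bigl(\operatorname{dist}(\ell',\mathcal F)\bigr)e.\tag{2.5}$$
This is bounded below, and $w,\ell'$ vary independently. So $\Lambda w=w$ for all $w$, and (2.2) gives $Y=Y_t$.

Now let $t$ be arbitrary. Then $g^c(Y_t)$ is the infimum, if it exists, of
$$A=\{\ell(t)+\theta(\operatorname{dist}(\ell,\mathcal G))e\mid\ell\in\mathcal A\}.$$
Compare this with
$$A'=\mathcal G(t)+\{(\theta(r)-\nu(t)r)e\mid r\ge0\}.$$
Each element of $A$ dominates an element of $A'$: take a point of $\mathcal G$ nearest to $\ell$ and use the inequality in (2.1). Each element of $A'$ dominates an element of $A$: add the map from (2.1) to the given point of $\mathcal G$, and use that $\theta$ is increasing. Hence $A\sim A'$.

The set $A'$ has no lower bound if $\omega(t)=\infty$. Otherwise $A'\sim\mathcal G(t)-\omega(t)e$. By (2.5), the same argument applies to $-f^c(Y_t)$ and $\mathcal F$.

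## 3. Two universality theorems and a complexity bound.

We first show that the description of $D$ in Proposition 1 cannot be improved for any non-lattice order.

**THEOREM 1.** *Assume that the order is not a lattice order. For $Z\subseteq\mathbb R^q$ the following are equivalent:*

(1) *$Z$ is a contact set;*

(2) *for some pair $f,g$, an injective affine map from $\mathbb R^q$ into the space of matrices carries $Z$ onto the feasible set $D$ of* P2.

*In* (2) *one can take $n\le m(q+2)$ and $K(f)=K(g)=\mathbb R^n$.*

PROOF. Proposition 1 shows that (2) implies (1), since affine preimages of contact sets are contact sets.

Conversely, let $Z$ be the contact set of $\kappa_1,\kappa_2$. Suppose first that $C$ is indecomposable. In (2.4) take $\theta(r)=r^2/4$ and $\mathcal G=\mathcal R$. Then $\omega$ is finite. Also $\inf\mathcal G(t)=\gamma(t)e$ for every $t$, because $\lambda e\in\mathcal R$ for each affine majorant $\lambda$ of $\gamma$.

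Let $\mathcal F$ be the closed convex hull of all maps
$$\lambda_1a+\lambda_2b\quad\text{and}\quad\lambda_1b+\lambda_2a,$$
where $\lambda_i$ runs through the affine majorants of $\kappa_i$. If some $\kappa_i(t)=-\infty$, then $\mathcal F(t)$ has no lower bound. Otherwise, since $a,b\ge0$,
$$\mathcal F(t)\sim[\kappa_1(t)a+\kappa_2(t)b,\ \kappa_1(t)b+\kappa_2(t)a].$$
The endpoints differ by $(\kappa_1(t)-\kappa_2(t))u$. By (1.2), $\inf\mathcal F(t)$ exists exactly for $t\in Z$. Proposition 2 gives $D=\{Y_t\mid t\in Z\}$.

In general, split $C$ into indecomposable summands. One of them, with span $E$, does not give a lattice order. Let $E'$ be the span of the others. Carry out the construction in $E$, and regard $f,g$ as $\mathbb R^m$-valued. For $Y\in D$, the $E'$-component of $Y^\top x$ is bounded below on $\mathbb R^n$, and so vanishes. Hence $D$ is unchanged.

(3.1) COROLLARY. *For a non-lattice order, every closed set is affinely isomorphic to some $D$. Up to homeomorphism, the sets $D$ are exactly the intersections of an $F_\sigma$ set and a $G_\delta$ set in Euclidean spaces. The domains $K(f^c)$ are all convex if and only if the order is a lattice order.*

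PROOF. The first two statements follow from (1.3). In the construction above, $Z=\{t\mid Y_t\in K(f^c)\}$, so a nonconvex $Z$ gives a nonconvex $K(f^c)$. In a lattice, $K(f^c)$ is the convex set of all $Y$ for which $Y^\top x-f(x)$ is bounded above.

We now prescribe the dual objective and the primal values as well.

**THEOREM 2.** *Assume*

(1) *$C$ is indecomposable and $m\ge2$;*

(2) *$Z\subseteq\mathbb R^p$ is a $G_\delta$ set, possibly empty, and $h:Z\to\mathbb R^m$ is continuous;*

(3) *$W\subseteq\mathbb R^m$ is nonempty, closed, convex and bounded below, and $W+C=W$;*

(4) *for some $\varepsilon>0$, $h(s)+\varepsilon e\le w$ for all $s\in Z$ and $w\in W$.*

*Then there is a pair $f,g$, Lipschitz on all of $\mathbb R^n$ with $n=m(p+5)$, and a homeomorphism $\Phi:Z\to D$ such that*
$$S=W\qquad\text{and}\qquad d\circ\Phi=h .$$
*Moreover, $K(f_v^c)^i\cap K(g_v^c)^i\ne\emptyset$ for every $v>^*0$.*

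PROOF. By (1) the order is not a lattice order, so $a,b,u$ are available. By stereographic projection we may assume that $Z$ lies in the unit sphere of $\mathbb R^{p+1}$. Let $B$ be the closed unit ball. Take $\kappa$ from (1.3)(b), multiplied by a positive constant so small that $\kappa(s)a\le\varepsilon e$ on $B$. Let $z_0$ be a lower bound of $W-\varepsilon e$.

*The construction.* Put $q=p+3$ and identify $\ell\in\mathcal A$ with the triple $(\ell_0,w_1,w_2)$, where
$$\ell_0(s)=\ell(s,0,0),\qquad w_1=\ell(0,1,0),\qquad w_2=\ell(0,0,1).$$
Let $Q$ be the convex hull of $B\times\{(0,0)\}$ and the points $(0,1,0)$, $(0,0,1)$. Its points are $t=(\sigma s,\alpha,\beta)$ with $s\in B$, $\sigma,\alpha,\beta\ge0$ and $\sigma+\alpha+\beta=1$. At such a point,
$$\ell(t)=\sigma\ell_0(s)+\alpha w_1+\beta w_2 .$$
Define
$$\begin{aligned}
\mathcal F_0&=\{\ell_0\mid \ell_0\ge h\text{ on }Z,\ \ell_0\ge z_0\text{ on }\tfrac12B\},\\
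\mathcal G_0&=\overline{\operatorname{conv}}\bigl(\{\ell_0\mid\ell_0\ge\kappa a\text{ on }B\}\cup\{\ell_0\mid\ell_0\ge\kappa b\text{ on }B\}\bigr),\\
\mathcal F&=\mathcal F_0\times W\times W,\\
\mathcal G&=\mathcal G_0\times([0,u]+C)\times([-u,0]+C).
\end{aligned}$$
These sets are closed and convex, and
$$(w-\varepsilon e,w,w)\in\mathcal F\ \text{ for } w\in W,\qquad(\varepsilon e,0,0)\in\mathcal G.\tag{3.2}$$
Also $\mathcal G+\mathcal P_Q=\mathcal G$, so $\mathcal G$ contains a translate of $\mathcal R$. Define $f,g$ by (2.4) with $\theta(r)=Mr$, where $M>\max_Q\nu$. They are Lipschitz, and $\omega=0$ on $Q$.

*The dual program.* For $t\notin Q$, the set $\mathcal G(t)$ has no lower bound. For $s\in B$ we have $\mathcal G_0(s)\sim\kappa(s)[a,b]$, since $\mathcal G_0$ contains $\lambda a$ and $\lambda b$ for all affine majorants $\lambda$ of $\kappa$. Hence, for $t=(\sigma s,\alpha,\beta)\in Q$,
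$$\mathcal G(t)\sim\sigma\kappa(s)[a,b]+[-\beta u,\alpha u].$$
This is a segment whose endpoints differ by $(\sigma\kappa(s)+\alpha+\beta)u$. By (1.2), it has an infimum exactly when $t=(s,0,0)$ with $s\in Z$. The infimum is then $0$.

At such a point, $\mathcal F(t)=\mathcal F_0(s)$ has the lower bound $h(s)$. For $\eta>0$ consider the affine map
$$s'\mapsto h(s)+\bigl(\eta+R(1-s^\top s')\bigr)e .$$
It dominates $h$ near $s$ by continuity. For large $R$ it dominates $h$ on the rest of $Z$, because $h$ is bounded above and $1-s^\top s'=|s-s'|^2/2$ on the sphere. For large $R$ it also dominates $z_0$ on $\frac12B$. Thus $h(s)+\eta e\in\mathcal F_0(s)$ for all $\eta>0$, and $\inf\mathcal F(t)=h(s)$.

By Proposition 2, $\Phi(s)=Y_{(s,0,0)}$ maps $Z$ homeomorphically onto $D$, and $d\circ\Phi=h$.

*The primal values.* For $w\in W$ and $\ell=(\varepsilon e,0,0)$, (3.2) gives $(f-g)(\ell,w)=w$. So $W\subseteq S$.

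Conversely, let $(\ell,w)$ be arbitrary. Write $w-\ell=\ell_1+\xi_1$ and $\ell=\ell_2+\xi_2$ with nearest points $\ell_1\in\mathcal F$ and $\ell_2\in\mathcal G$. The value $z=(f-g)(\ell,w)$, regarded as a constant map, is
$$z=\ell_1+\ell_2+(\xi_1+M\|\xi_1\|e)+(\xi_2+M\|\xi_2\|e).$$
The last two terms lie in $\mathcal P_Q$ by (2.1), so $z\in\mathcal F+\mathcal G$. The second and third components show that $z-\alpha u\in W$ and $z+\beta u\in W$ for some $\alpha,\beta\ge0$. Since $W$ is convex, $z\in W$. Thus $S=W$.

*The scalar conjugates.* Let $v>^*0$, and write linear forms on $\mathcal A\times\mathbb R^m$ as pairs $(y,y')$. From (2.4),
$$\begin{aligned}
K(g_v^c)&=\{(y,0)\mid\|y\|\le Mv^\top e,\ \inf y(\mathcal G)>-\infty\},\\
K(f_v^c)&=\{(y,\,v-y|_{\mathbb R^m})\mid\|y\|\le Mv^\top e,\ \inf y(\mathcal F)>-\infty\}.
\end{aligned}$$
Define $Q'$ like $Q$, with $\frac12B$ in place of $B$. Both $\mathcal F$ and $\mathcal G$ lie in translates of the closed cone $\mathcal P_{Q'}$.

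Take an interior point $t_0$ of $Q'$ and put $y_0(\ell)=v^\top\ell(t_0)$. If $\ell\in\mathcal P_{Q'}$ and $y_0(\ell)=0$, then $v^\top\ell$ vanishes on $Q'$, and so $\ell=0$. Hence all forms near $y_0$ are nonnegative on $\mathcal P_{Q'}$, and therefore bounded below on $\mathcal F$ and $\mathcal G$. Finally,
$$\|y_0\|\le\nu(t_0)v^\top e<Mv^\top e\qquad\text{and}\qquad y_0|_{\mathbb R^m}=v .$$
So $(y_0,0)$ lies in both relative interiors. This proves the theorem.

REMARK. Take $W=\mu+C$. Then P1 attains its minimum, and every hypothesis of (1.1)(b) holds except uniqueness. Yet P2 may be infeasible, or be any continuous program on a $G_\delta$ set with values $\le\mu-\varepsilon e$.

Next take for $Z$ a single point, with $h=0$. Every hypothesis of (1.1)(c) holds except the final inequality. Yet for $W=[a,b]+C$ the program P1 has no infimum. For $W=\mu+C$, both programs have optimal solutions and the gap is any prescribed $\mu\in C^\circ$.

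REMARK. Assumption (1), the $G_\delta$ condition and the margin $\varepsilon$ cannot be omitted.

- For $m=1$ the set $D$ is convex. For decomposable $C$ the set $d(D)$ is a product, so it cannot consist of two points that differ in both components.
- The $G_\delta$ condition is necessary by Proposition 1, since it is preserved by homeomorphisms between subsets of Euclidean spaces [7, Theorem 3.11].
- If $\mu=\min S$, then $\{Y\in D\mid d(Y)=\mu\}$ is convex. Indeed, it consists of those $Y$ for which some $z$ satisfies $Y^\top x-f(x)\le z$ on $K(f)$ and $z+\mu\le Y^\top x-g(x)$ on $K(g)$; both bounds are then attained at a minimizer of P1. This rules out $W=\mu+C$ with a two-point set $Z$ and $h=\mu$.

The loss of convexity also has a computational cost, even for linear data. The encoding of zero-one conditions by the zeros of a concave function, used below, is standard (cf. [9]).

**THEOREM 3.** *Fix a rational polyhedral cone $C$. An instance consists of two nonempty polyhedra $K(f),K(g)\subseteq\mathbb R^n$, given by rational inequalities, and rational linear maps $f,g$ on them. Deciding whether $D\ne\emptyset$ is possible in polynomial time if the order is a lattice order. Otherwise it is NP-complete, and it remains NP-hard for instances with $K(f)^i\cap K(g)^i\neq\emptyset$.*

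PROOF. Write $C=\{z\mid v_j^\top z\ge0,\ j=1,\dots,N\}$ with rational $v_j$ and no redundant inequality. For nonempty $A$ put $\alpha_j=\inf v_j^\top A$. We claim that

(3.3) *$z=\inf A$ if and only if $v_j^\top z=\alpha_j$ for all $j$.*

The lower bounds of $A$ are the solutions of $v_j^\top z\le\alpha_j$ for all $j$, so the condition is sufficient. Suppose that $z$ is a lower bound and $v_j^\top z<\alpha_j$ for some $j$. By irredundancy there is $y$ with $v_j^\top y>0$ and $v_i^\top y\le0$ for $i\ne j$. For small $\eta>0$, the point $z+\eta y$ is a lower bound and is not $\le z$. This proves (3.3).

Thus $Y\in K(g^c)$ if and only if, for some $z$, the linear programs
$$\min\{v_j^\top(Y^\top x-g(x))\mid x\in K(g)\},\qquad j=1,\dots,N,$$
have the values $v_j^\top z$. There are $N$ analogous programs for $f$.

In the lattice case $N=m$, and it is enough that all these programs be bounded. By Farkas' lemma this is a linear system in $Y$ and multipliers, which can be decided in polynomial time.

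In general, take as a certificate one optimal point for each of the $2N$ programs. These points can be chosen of polynomial size, whatever $Y$ is, because every nonempty face of a rational polyhedron contains such a point [11, Theorem 10.1]. Once the points are fixed, their optimality and the required values form a linear system in $Y$, the two vectors $z$, and multipliers of the active constraints. So the problem is in NP.

For hardness, let $E$ be the span of an indecomposable summand that does not give a lattice order, and let $E'$ be the span of the other summands. Both subspaces are rational. We use the notation of Section 2 in $E$. By (3.3) the pairs without infimum form an open set, so $a,b$ can be taken rational, as can $e$.

We reduce from the NP-complete subset sum problem [6]: given integers $c_1,\dots,c_q,\tau$, is there $t\in\{0,1\}^q$ with $\sum c_it_i=\tau$? Regarding the $t_i$ as coordinate functions, put
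$$\mathcal F=\sum_{i=1}^q\operatorname{conv}\{t_ia,\ t_ib,\ (1-t_i)a,\ (1-t_i)b\}+\mathbb R\Bigl(\sum_i c_it_i-\tau\Bigr)e .$$
Then $\mathcal F=\pi X$, where $\pi$ is linear and $X\subseteq\mathbb R^{4q+1}$ is a product of $q$ simplices and a line. Let $Q$ be the simplex given by $t_i\ge0$ and $\sum t_i\le q$. On $\mathcal A\times E\times\mathbb R^{4q+1}$ define
$$\begin{aligned}
K(f)&=\{(\ell,w,\xi)\mid\xi\in X,\ w-\ell=\pi\xi\},&f&=w,\\
K(g)&=\mathcal P_Q\times E\times\mathbb R^{4q+1},&g&=0 .
\end{aligned}$$
This instance has polynomial size, since $Q$ has $q+1$ vertices. A point of $K(f)^i\cap K(g)^i$ is obtained by taking $\xi\in X^i$ and for $w$ a large multiple of $e$.

Let $Y\in D$. As in Proposition 2, $Y^\top(\ell,w,\xi)=\Lambda\ell$, where $\Lambda$ fixes the constants and is bounded below on $\mathcal P_Q$. Its $E'$-component vanishes on the constants. That component is therefore bounded below on $\mathcal P_Q+E=\mathcal A$, and so is zero. By (2.2), $\Lambda$ is evaluation at some point $t$.

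Such an evaluation belongs to $D$ if and only if $t\in Q$ and $\inf\mathcal F(t)$ exists. The set $\mathcal F(t)$ has no lower bound unless $\sum c_it_i=\tau$. In that case
$$\mathcal F(t)\sim\sum_i\min(t_i,1-t_i)\,[a,b].$$
This is a segment whose endpoints differ by $\sum_i|\min(t_i,1-t_i)|\,u$. By (1.2), it has an infimum exactly when $t\in\{0,1\}^q$. Since $\{0,1\}^q\subseteq Q$, the set $D$ is in bijection with the solutions of the subset sum instance. This proves Theorem 3.
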